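# Disease Evidence from Raw Observations: A Sharp Cohort Threshold without Gaussian Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional disease evidence is the part of a state likelihood ratio that does not depend on whom a cohort enrolls. Zhu et al. identify it without state labels, given coordinates in which every cohort is a Gaussian mixture and a condition that aligns the states. We identify it from the raw observations. Each cohort tilts each of $K$ state laws along an unknown $r$-dimensional statistic, different states respond differently, and the observation map is unknown and need not be continuous. Let $m\le r+K-1$ be the joint dimension of the statistic and the state likelihood ratios. For almost every enrollment of $m+2$ cohorts, the source laws determine the number of states, their prevalences and laws, the minimal selection statistic, and the evidence. The state laws need not be Gaussian, and no alignment condition is imposed. The count is sharp for every Gaussian mechanism in our model with nonzero evidence. With $m+1$ cohorts, identification fails on an open set of enrollments. With $m$ cohorts it fails almost everywhere, even for diffeomorphic observation maps.

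## 1 Introduction

Clinical cohorts are assembled by different rules. A referral center and a screening program may enroll patients with the same disease at very different ages, and a model trained on one can mistake age for evidence of disease. Zhu et al. [1] remove this contribution by conditioning on a *selection statistic*, which carries all same-state differences between cohorts. Their Theorem 1 identifies the statistic and the resulting *conditional disease evidence* although the state is never observed.

That theorem starts from coordinates in which every cohort is a Gaussian mixture. Each cohort can then be unmixed separately, and it remains to match the components across cohorts. Images and laboratory records do not arrive in such coordinates. In the experiments of [1], state recovery under reversed enrollment falls below chance when learned coordinates replace the true ones, and an end-to-end guarantee is left open. This leads to our question: *When do the raw observations determine the conditional evidence, and how many cohorts does it take?*

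Our answer uses the likelihood ratios between cohorts, which do not depend on coordinates. They are functions of the selection statistic and the state likelihood ratios, which together have some dimension $m$. With $m+2$ cohorts there are $m+1$ ratios, so they lie on a hypersurface. We prove that this hypersurface generically determines every mixture component.

In summary, (i) we show that relabeling the states of generic cohorts can only enlarge the selection space, so minimality replaces the alignment assumption (Section 4.1); (ii) we identify the states, the selection statistic and the evidence from $m+2$ generic cohorts under an unknown observation map (Section 4.2); and (iii) we show that fewer cohorts do not suffice (Section 4.3).

## 2 Related work

### 2.1 Latent states under distribution shift

The closest result is [1, Thm. 1], from which we take the evidence, the reference posterior and the cancellation that makes them invariant. It rests on the identifiability of Gaussian mixtures [2]. Roberts et al. [3] identify latent classes from the likelihood ratios between unlabeled domains. They require class laws that do not change and a region exclusive to each class. Our state laws change across cohorts and share their support. Class-specific exponential tilts are studied in [4], [5], with labeled source data and a specified tilting statistic. Here neither is available.

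### 2.2 Identifiable representations

Time-contrastive learning and identifiable variational autoencoders recover the sufficient statistic when the domains belong to one exponential family [6], [7]. This corresponds to $K=1$, where log ratios between domains are linear in the statistic. An unobserved state destroys that linearity. Gaussian mixture priors give identifiability for piecewise-affine decoders under further conditions [8], [9]. We place no such restriction on the decoder. Our smooth counterexample adapts the measure-preserving transformations of nonlinear ICA [10].

### 2.3 Generic uniqueness of decompositions

Differentiating a family of competing decompositions is an idea from the tangential approach to tensor identifiability [11]. Our families are transcendental, so we obtain them from o-minimality [12]–[14]. We also use Ostrowski's argument on algebraic relations among primitives [15].

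## 3 Problem formulation

**Data-generating model.** There are $K\ge2$ states $s\in\{0,\dots,K-1\}$ and $E$ source cohorts $e\in\{0,\dots,E-1\}$. The observation $X$ collects all modalities and takes values in an arbitrary measurable space. Let $Z=\Phi(X)\in\mathbb R^d$ for a measurable map $\Phi$, and let $U=\Gamma^\top Z\in\mathbb R^r$ with $\Gamma$ of full column rank. The law of $X$ in cohort $e$ is

$$
P_e=\sum_s\pi_{es}P_{es},\qquad
P_{es}(dx)=\frac{\exp\{f_s(Z)+(H_s\kappa_e)^\top U\}}{C_s(\kappa_e)}\,\nu(dx).\tag{1}
$$

The *mechanism* consists of $\Phi$, $\Gamma$, a $\sigma$-finite measure $\nu$, polynomials $f_s$ and loadings $H_s\in\mathbb R^{r\times k}$. The *enrollment* consists of the prevalences $\pi_{es}>0$ and the vectors $\kappa_e$. The latter range over an open set $\mathcal K\subseteq\mathbb R^k$ on which the normalizers $C_s$ are finite. Only the laws $P_e$ are known. We assume:

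- **(B1)** $Z$ has a Lebesgue density under $P_{00}$.
- **(B2)** The matrices $H_s$ are pairwise distinct, and their columns together span $\mathbb R^r$.

The *evidence dimension* $m$ is the maximal rank of the Jacobian of $z\mapsto(\Gamma^\top z,f_1-f_0,\dots,f_{K-1}-f_0)$. Thus

$$
1\le r\le m\le\min\{d,\;r+K-1\}.\tag{2}
$$

**Three instances.**

1. *Gaussian states.* Let $Z\mid s,e\sim\mathcal N(\mu_s+\Sigma_s\Gamma H_s\kappa_e,\Sigma_s)$. Generate $X$ from $Z$ through any channel, common to all states and cohorts, from which $Z$ can be recovered. This is the model of [1] with its coordinates hidden. Scalar enrollment is the case $k=1$. Unrestricted shifts along $\Gamma$ are the case $k=rK$, with $H_s$ selecting the $s$-th block of $\kappa_e$.
2. *Nonlinear physiology.* Let enrollment shift the means of Gaussian background factors, and let each physiological variable be a state-specific polynomial of its parents plus Gaussian noise. The log densities are again polynomials.
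3. *Nonparametric states.* Take any mutually absolutely continuous laws $R_s$ and any statistic $U$ such that $Z=(U,(\log dR_s/dR_0)_{s\ge1})$ has a density. Their exponential tilts along $U$ have the form (1), with $\nu=R_0$ and $m=r+K-1$.

**Problem.** Write $P^U_{es}$ for the law of $U$ under $P_{es}$. Following [1], the conditional evidence and the reference posterior for a positive prior $\pi$ are

$$
T_s=\log\frac{dP_{es}}{dP_{e0}}-\log\frac{dP^U_{es}}{dP^U_{e0}}(U),\qquad
q^{\rm ref}_\pi(s\mid X)=\operatorname{softmax}_s\{\log\pi_s+T_s\}.\tag{3}
$$

Multiplying a state law by a positive function of $U$ multiplies its $U$-marginal by the same function. Hence $T$ does not depend on $e$.

A *competing model* with $K'$ states is a representation $P_e=\sum_{s<K'}\pi'_{es}P'_{es}$ with positive weights and mutually absolutely continuous laws. We require every $\log dP'_{es}/dP'_{00}$ to be a polynomial in one vector $Z'=\Phi'(X)$ that has a Lebesgue density. Some such restriction is needed, since otherwise each cohort could be declared a single state. The measurable map $\Phi'$, its dimension and the degrees are arbitrary. The class contains all three instances above, and a competitor need not be generic or satisfy (B2).

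The competitor's *selection space* $\mathcal U'$ is the span of the functions $\log dP'_{es}/dP'_{0s}$, modulo constants and null sets. Its evidence $T'$ is given by (3), with a basis of $\mathcal U'$ as the statistic. We write $\mathcal U$ for the span of the coordinates of $U$.

### 3.1 Exact examples of ambiguity

**Symmetric enrollment.** The three-state family of [1] has a common covariance and means $-\kappa_ev$, $c$, $2c+\kappa_ev$, with $c,v$ linearly independent. Suppose $\pi_{e0}=\pi_{e2}$ in every cohort. The map that sends $z$ to $2c-z$ when $|z-c|<1$, and fixes all other points, preserves every cohort's law. It exchanges the two end states inside the ball only. Thus some enrollments must be excluded, however many cohorts there are.

**States that respond identically.** Suppose $H_0=H_1$ in the nonparametric instance. For small $\varepsilon>0$, replace $R_0$ by $(1-\varepsilon)R_0+\varepsilon R_1$. Its tilts are mixtures of $P_{e0}$ and $P_{e1}$, so adjusted prevalences reproduce every $P_e$. This gives a continuum of competing models with the same $K$ and $U$ and different evidence. The distinctness in (B2) therefore cannot be dropped.

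## 4 Identifying disease evidence without common coordinates

We first treat the matching of states across cohorts, then state the identification theorem and its converse. All proofs are in Appendix A.

### 4.1 Aligning states by minimality

Relabeling the states of cohort $e$ by a permutation $\sigma_e$ leaves the data unchanged and produces the selection space

$$
\mathcal U^\sigma=\operatorname{span}\{\log dP_{e,\sigma_e(s)}/dP_{0,\sigma_0(s)}:e,s\}.
$$

**Proposition 1 (Relabeling cannot shrink the selection space).** *Assume (B1), (B2) and $E\ge r+2$. For almost every $(\kappa_e)_e$, every relabeling satisfies $\mathcal U^\sigma\supseteq\mathcal U$. Equality forces $T_{\sigma_e(s)}=T_{\sigma_0(s)}$ for all $e,s$. If $k=1$, these conclusions hold whenever three of the $\kappa_e$ are distinct, without the bound on $E$.*

The last assertion extends the three-state parallel-line alignment of [1, Prop. 1] to any number of states and any directions of shift.

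### 4.2 Recovering the states and the evidence

**Theorem 1 (Identifiable evidence from raw observations).** *Fix any mechanism satisfying (B1) and (B2), and let $E\ge m+2$. For Lebesgue-almost every enrollment, every competing model satisfies the following.*

*(i) $K'\ge K$.*

*(ii) If $K'=K$, there are permutations $\sigma_e$ with $\pi'_{es}=\pi_{e,\sigma_e(s)}$ and $P'_{es}=P_{e,\sigma_e(s)}$. Moreover, $\mathcal U'\supseteq\mathcal U$.*

*(iii) If also $\dim\mathcal U'\le r$, then $\mathcal U'=\mathcal U$ and*

$$
T'_s=T_{\sigma_0(s)}-T_{\sigma_0(0)}\quad\text{almost surely}.
$$

*The reference posteriors then agree up to $\sigma_0$, with the prior permuted accordingly. If the functions $T_s$ are pairwise distinct, then $\sigma_e=\sigma_0$ for all $e$.*

*(iv) Suppose both models are Gaussian, with state covariances shared across cohorts, and the true covariances are pairwise distinct. Then $K'=K$ alone implies the conclusions of (iii).*

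*The identified evidence is also the evidence of every target whose state laws differ from the $P_{0s}$ by positive functions of $U$.*

Neither $K$ nor $r$ has to be known. Among the models that reproduce the source laws, take those with the fewest states, and among these one with the smallest selection space. Its evidence is the true evidence. By (2), $r+K+1$ generic cohorts always suffice, whatever the dimensions of $Z$ and $X$. For three states and a rank-one statistic, the configuration fitted in [1], this is five cohorts.

The key step is a deformation. If competitors existed for a set of prevalences of positive measure, they could be chosen to vary analytically with the prevalences. Changing one weight moves the surface of cohort likelihood ratios by an amount proportional to one component density. The competitor must reproduce this motion, which makes that component a rational function of the competitor's coordinates and components. Unique factorization and a dimension count then force it to be one of those components.

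### 4.3 Counting the necessary cohorts

**Theorem 2 (Sharpness).** *Fix any Gaussian mechanism satisfying (B2) whose evidence is not identically zero. Let $X=g(Z,\xi)$, where $g$ is a diffeomorphism and $\xi\sim\mathcal N(0,1)$ is private variation independent of the state and of $Z$. In each case below, a second observation channel applied to the same latent model gives the same source laws. Its evidence, as a function of $X$, is not a relabeling of the true evidence.*

*(i) If $E\le m$, this holds for almost every enrollment, and the second channel is also a diffeomorphism of $(Z,\xi)$.*

*(ii) If $E=m+1$, it holds on a nonempty open set of enrollments, and the second channel has a measurable recovery map.*

The family in Section 3.1 has $m=2$. Three cohorts identify its evidence in known coordinates [1], whereas generic identification from raw observations takes exactly four.

## 5 Conclusion

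Variation in enrollment can replace both the known Gaussian coordinates and the alignment condition of [1], at the exact cost of $m+2$ cohorts. The guarantee is generic and assumes (B2), whereas the theorem of [1] covers every enrollment that meets its own conditions. Section 3.1 shows why these restrictions appear.

Our results concern population laws under fixed acquisition and give no estimator or convergence rate. We also leave open whether $m+1$ cohorts suffice when both models are Gaussian and both observation maps are diffeomorphisms. By Theorem 2(i), that restriction can save at most one cohort.

## References

[1] X. Zhu, P. Jiang, J. Guo, J. Wu, L. Sun, and Y. Liu, "DISCERN: Identifiable disease evidence for generalizable medical multimodal learning," arXiv:2610.23952, 2026.

[2] S. Yakowitz and J. Spragins, "On the identifiability of finite mixtures," *Ann. Math. Statist.*, vol. 39, 1968.

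[3] M. Roberts, P. Mani, S. Garg, and Z. Lipton, "Unsupervised learning under latent label shift," *NeurIPS*, 2022.

[4] S. Maity, M. Yurochkin, M. Banerjee, and Y. Sun, "Understanding new tasks through the lens of training data via exponential tilting," *ICLR*, 2023.

[5] S. Liu, C.-K. Yeh, X. Zhang, Q. Tian, and P. Li, "Positive and unlabeled data: Model, estimation, inference, and classification," arXiv:2407.09735, 2024.

[6] A. Hyvärinen and H. Morioka, "Unsupervised feature extraction by time-contrastive learning and nonlinear ICA," *NeurIPS*, 2016.

[7] I. Khemakhem, D. Kingma, R. Monti, and A. Hyvärinen, "Variational autoencoders and nonlinear ICA: A unifying framework," *AISTATS*, 2020.

[8] B. Kivva, G. Rajendran, P. Ravikumar, and B. Aragam, "Identifiability of deep generative models without auxiliary information," *NeurIPS*, 2022.

[9] P. Wu, "Beyond ICA: Identifiability by symmetry breaking," arXiv:2607.23182, 2026.

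[10] A. Hyvärinen and P. Pajunen, "Nonlinear independent component analysis: Existence and uniqueness results," *Neural Networks*, vol. 12, 1999.

[11] L. Chiantini and G. Ottaviani, "On generic identifiability of 3-tensors of small rank," *SIAM J. Matrix Anal. Appl.*, vol. 33, 2012.

[12] A. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, vol. 9, 1996.

[13] L. van den Dries and C. Miller, "On the real exponential field with restricted analytic functions," *Israel J. Math.*, vol. 85, 1994.

[14] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[15] A. Ostrowski, "Sur les relations algébriques entre les intégrales indéfinies," *Acta Math.*, vol. 78, 1946.

## Appendix A Full statements and proofs

Normalize $f_s(0)=0$ and put $n=m+1$. We add a scale coordinate, writing $\zeta=(z,\tau)\in\mathbb R^{d+1}$, and define

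$$
Q_s(\zeta;\kappa)=\tau+f_s(z)+(H_s\kappa)^\top\Gamma^\top z,\qquad Q_{es}=Q_s(\cdot\,;\kappa_e),
$$

$$
y_{es}=a_{es}\exp Q_{es},\qquad F_e=\sum_sy_{es},\qquad a_{es}=\pi_{es}/C_s(\kappa_e).
$$

Each $Q_{es}$ is a linear function of

$$
G(\zeta)=(\Gamma^\top z,\ \tau+f_0(z),\dots,\tau+f_{K-1}(z)),
$$

whose Jacobian $\nabla G$ has maximal rank $n$. Thus $\operatorname{rank}\nabla F\le n$. Call $\zeta$ *regular* if any $n$ rows of $\nabla F(\zeta)$ are linearly independent.

We let $a$ range over all positive $E\times K$ tables. Our exceptional sets are invariant under rescaling a row of $a$, so null sets of $(a,\kappa)$ give null sets of enrollments. A *rearrangement* of a table permutes the entries within each row. For $\rho\in\mathbb R^r$, let $A_\rho$ be the $K\times k$ matrix with rows $\rho^\top H_s$. By (B2), $A_\rho\ne0$ when $\rho\neq0$.

### A.1 Proof of Proposition 1

By (B1), polynomials in $Z$ that agree almost surely are equal. Suppose $\mathcal U\not\subseteq\mathcal U^\sigma$. Choose a linear functional $\ell$ on polynomials modulo constants that vanishes on $\mathcal U^\sigma$ and for which $\rho=(\ell(U_1),\dots,\ell(U_r))$ is a unit vector. Put $c_s=\ell(f_s)+\rho^\top H_s\kappa_0$. Then, for permutation matrices $\Pi_e$ determined by $\sigma$,

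$$
A_\rho(\kappa_e-\kappa_0)=(\Pi_e-I)c,\qquad e\ge1.\tag{4}
$$

If $k=1$, every $\kappa_e$ solves $|c+(\kappa-\kappa_0)A_\rho|^2=|c|^2$. This quadratic has at most two roots, which settles that case.

In general, fix $\rho$ and let $j=\operatorname{rank}A_\rho\ge1$. Consider the linear space of vectors $c$ with $(\Pi_e-I)c\in\operatorname{im}A_\rho$ for all $e$. If such a $c$ is orthogonal to $\operatorname{im}A_\rho$, then

$$
|c|^2=|\Pi_ec|^2=|c|^2+|(\Pi_e-I)c|^2,
$$

so $(\Pi_e-I)c=0$ for all $e$. Hence $c\mapsto((\Pi_e-I)c)_e$ has rank at most $j$ on this space. The left side of (4) maps $\mathbb R^{Ek}$ onto a space of dimension $j(E-1)$. The vectors $(\kappa_e)_e$ for which (4) is solvable therefore have codimension at least $j(E-2)\ge r$. As $\rho$ ranges over a sphere of dimension $r-1$, they form a semialgebraic set of positive codimension. There are finitely many $\sigma$, which proves the inclusion.

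If $\mathcal U^\sigma=\mathcal U$, then $dP_{0,\sigma_e(s)}/dP_{0,\sigma_0(s)}$ is a function of $U$. It then equals the corresponding ratio of $U$-marginals, so $T_{\sigma_e(s)}=T_{\sigma_0(s)}$. ∎

### A.2 Generic enrollments

**Lemma 1.** *If $E\ge m+2$, almost every $(a,\kappa)$ has the following properties.*

- **(G1)** *For each set $J$ of cohorts, the polynomials $\sum_{e\in J}Q_{e,s(e)}$ are distinct for distinct assignments $s(\cdot)$ of states to $J$.*
- **(G2)** *If $A_\rho(\kappa_e-\kappa_0)\in\mathbb Z^K$ for all $e$, then $\rho=0$.*
- **(G3)** *Almost every $\zeta$ is regular.*
- **(G4)** *Let $W$ be the span of the tables $(Q_{es}(\zeta))_{e,s}$ over all $\zeta$. Then $(\Pi-I)\log a\notin W$ for every rearrangement $\Pi\neq I$.*

*Proof.* (G1) For distinct assignments, the linear map $\kappa\mapsto\sum_e(H_{s(e)}-H_{s'(e)})\kappa_e$ is nonzero by (B2). Equality of the two polynomials confines $\kappa$ to a proper affine subspace.

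(G2) Fix the integer vectors. Each $\rho\ne0$ confines $\kappa$ to codimension at least $E-1>r$. The union over $\rho$ is semialgebraic of positive codimension, and there are countably many choices of integers.

(G3) Fix $\zeta$ with $\operatorname{rank}\nabla G(\zeta)=n$. As one cohort's parameters vary, the gradients $\nabla F_e(\zeta)$ span the same space as the vectors $\nabla Q_s(\zeta;\kappa)$, $\kappa\in\mathcal K$. By (B2), this is the row space of $\nabla G(\zeta)$. Hence any $n$ cohorts have independent gradients for some parameters. The corresponding minor is a nonzero analytic function of $(a,\kappa,\zeta)$, and Fubini's theorem applies.

(G4) Assume (G2). Every table in $W$ has the form $(\omega_s+\rho^\top H_s\kappa_e)_{e,s}$. If its entries are integers, then $\rho=0$ and all its rows agree. The range of $\Pi-I$ contains a nonzero integer table supported on one row, so it is not contained in $W$. Thus (G4) fails only when $\log a$ lies in one of finitely many proper subspaces. ∎

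### A.3 Logarithms of exponential polynomials

Let $\Lambda'$ be a finitely generated additive group of real polynomials on $\mathbb R^N$ that vanish at the origin. Let $\mathcal R$ be the ring of finite sums $\sum_{\gamma\in\Lambda'}p_\gamma e^\gamma$ with polynomial coefficients. We use the classical fact that exponentials of polynomials with nonconstant pairwise differences are linearly independent over the polynomials.

Consequently $\mathcal R$ is a Laurent polynomial ring over a polynomial ring. It has unique factorization, and its units are the *monomials* $ce^\gamma$ with $c\in\mathbb R\setminus\{0\}$. Write $\mathbb F$ for its fraction field and $v_p$ for the valuation at a prime $p$.

**Lemma 2.** *Let $R_1,\dots,R_l\in\mathbb F$ be positive and analytic on a connected open set.*

*(a) If $\sum_ic_i\log R_i\in\mathbb F$ with real $c_i$, then $\sum_ic_iv_p(R_i)=0$ for every prime $p$.*

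*(b) If the $\log R_i$ are algebraically dependent over $\mathbb F$, then $\prod_iR_i^{n_i}$ is a monomial for some nonzero integer vector $(n_i)$.*

*Proof.* (a) We first show that $p\nmid\partial_jp$ for some $j$. Suppose $\partial_jp=\alpha_jp$ for all $j$, with $\alpha_j\in\mathcal R$. The exponents of $\partial_jp$ are among those of $p$. Comparing the largest and smallest exponents in a group ordering of $\Lambda'$ shows that $\alpha_j$ is a polynomial. Each term of $p$ then satisfies $\partial_jp_\gamma=(\alpha_j-\partial_j\gamma)p_\gamma$. By degree, $p_\gamma$ is constant and $\partial_j\gamma=\alpha_j$ for all $j$. Thus $p$ is a monomial, a contradiction.

Fix such a $j$. If $\sum_ic_iv_p(R_i)\ne0$, then $\sum_ic_i\,\partial_jR_i/R_i$ has valuation exactly $-1$. For $R\in\mathbb F$, however, $v_p(\partial_jR)$ is nonnegative when $v_p(R)\ge0$ and equals $v_p(R)-1\le-2$ otherwise. This proves (a).

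(b) We follow Ostrowski [15]. Take a polynomial relation of least total degree and, subject to that, with the fewest terms of top degree. Scale one top coefficient to $1$. Applying $\partial_j$ gives another relation over $\mathbb F$, which by minimality is the zero polynomial. So all top coefficients are real. Now compare the coefficients of a power product of degree one less that divides a top term. This gives $\partial_j(R+\sum_ic_i\log R_i)=0$ for all $j$, with $R\in\mathbb F$ and a real vector $c\ne0$. By (a), $c$ solves the integer linear system $\sum_ic_iv_p(R_i)=0$. The system therefore has a nonzero integer solution, and the corresponding product is a unit. ∎

### A.4 Rigidity of a family of competitors

For $K'\le K$, let $Q'_{et}(\zeta';\theta)$, $t<K'$, be polynomials of bounded degree in $\zeta'\in\mathbb R^N$, with coefficient vector $\theta$. Put $y'_{et}=\exp Q'_{et}$ and $F'_e=\sum_ty'_{et}$.

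**Lemma 3.** *Let $E\ge n+1$ and let $\kappa$ satisfy (G1) and (G2). Suppose that analytic maps $\theta(a)$ and $\chi(a,\zeta')$ satisfy*

$$
F(\chi(a,\zeta');a)=F'(\zeta';\theta(a))\tag{5}
$$

*on an open box $\mathcal A\times O$. Suppose also that $\chi(a,\zeta')$ is regular and $\operatorname{rank}\nabla F'\ge n$ throughout the box. Then $K'=K$. Moreover, for every $a\in\mathcal A$ whose entries are algebraically independent over $\mathbb Q$, the table $y'$ is a rearrangement of $y\circ\chi$ on $O$.*

*Proof.* Fix such an $a$, and regard $y_{es}$ and $F_e=F'_e$ as functions on $O$ through $\chi$. Let $\Lambda'$ be generated by the polynomials $Q'_{et}-Q'_{et}(0)$, and define $\mathcal R$ and $\mathbb F$ as in A.3. Let $\Lambda$ be the additive group generated by the $Q_{es}$, and write $[\gamma]=\exp(\gamma\circ\chi)$ for $\gamma\in\Lambda$.

The functions $[\gamma]$ are linearly independent over $\mathbb R$. Indeed, (5) shows that $G\circ\chi$ has rank $n$, the maximal rank of $G$. By the constant rank theorem, its image contains the image under $G$ of a nonempty open set. A linear relation among the $[\gamma]$ would give the same relation among the $e^\gamma$ on that set. With (G1), it follows that

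$$
\text{for each }J\text{, the products }\prod_{e\in J}y_{e,s(e)}\text{ are linearly independent over }\mathbb R.\tag{6}
$$

*Step 1: every $y_{es}$ belongs to $\mathbb F$.* Differentiating (5) in $\zeta'$ and comparing ranks shows that $\nabla F'$ and $\nabla F(\chi)$ have the same column space, of dimension $n$. In particular, any $n$ rows of $\nabla F'$ are independent. Let $\mathbf 1_e$ be the $e$-th coordinate vector. Differentiating (5) in $\log a_{es}$ gives

$$
y_{es}\mathbf 1_e+\nabla F(\chi)\,\frac{\partial\chi}{\partial\log a_{es}}=b,\qquad
b:=\frac{\partial F'(\zeta';\theta(a))}{\partial\log a_{es}}\in\mathcal R^E.
$$

So $b-y_{es}\mathbf 1_e$ lies in the column space of $\nabla F'$. Since $E\ge n+1$, we can choose a nonzero $n\times n$ minor $\Delta\in\mathcal R$ of $\nabla F'$ that avoids row $e$. Border it with row $e$ and the column $b-y_{es}\mathbf 1_e$. The bordered determinant vanishes, which gives $y_{es}\Delta\in\mathcal R$.

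*Step 2: every $y_{es}/y_{0s}$ is a monomial.* Its logarithm is a constant plus $(H_s(\kappa_e-\kappa_0))^\top u$, where $u$ is $\Gamma^\top z$ composed with $\chi$. Fix a prime $p$. By Lemma 2(a), the integers $v_p(y_{es}/y_{0s})$ satisfy every real linear relation satisfied by the vectors $H_s(\kappa_e-\kappa_0)$. They therefore equal $\rho^\top H_s(\kappa_e-\kappa_0)$ for some $\rho$, and vanish by (G2).

*Step 3: the remaining exponents have rank at most $E-2$.* Let $\Lambda_1=\{\gamma\in\Lambda:[\gamma]\text{ is a monomial}\}$. The valuations show that $\Lambda/\Lambda_1$ is torsion-free. Hence there is a surjective homomorphism $\lambda:\Lambda\to\mathbb Z^h$ with kernel $\Lambda_1$. By Step 2, $\lambda_s:=\lambda(Q_{es})$ does not depend on $e$. These vectors span $\mathbb R^h$.

Lift a basis of $\mathbb Z^h$ to $\gamma_1,\dots,\gamma_h\in\Lambda$. By Lemma 2(b), the functions $\gamma_i\circ\chi$ are algebraically independent over $\mathbb F$. By (G2), some difference $\gamma_0=Q_{es}-Q_{0s}$ is nonzero. Then $\gamma_0\circ\chi$ is nonconstant, and it is a polynomial by Step 2. So $\gamma_0,\dots,\gamma_h$ are algebraically independent over $\mathbb R$, and their Jacobian has maximal rank $h+1$. They are linear functions of $G$, which gives

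$$
h\le n-1\le E-2.\tag{7}
$$

*Step 4: a linear independence statement.* Let $M$ be the $E\times h$ matrix with rows $\sum_sy_{es}\lambda_s$. Expand an $h\times h$ minor by multilinearity in its rows. By (6) it is nonzero, because the $\lambda_s$ span $\mathbb R^h$. Thus any $h$ rows of $M$ are independent. We claim that, for $|J|\ge h+1$, real numbers $c_{es}$ and $\beta\in\mathbb F^h$,

$$
\sum_sc_{es}y_{es}=(M\beta)_e\ \text{ for all }e\in J\quad\Longrightarrow\quad\beta\in\mathbb R^h.\tag{8}
$$

For any $h+1$ cohorts in $J$, the square matrix with rows $\sum_sy_{es}(\lambda_s,c_{es})$ annihilates $(\beta,-1)$. Expanding its determinant and using (6) gives

$$
\det\big[(\lambda_{s(e)},c_{e,s(e)})\big]_e=0
$$

for every assignment $s(\cdot)$. Choose states $s_1,\dots,s_h$ whose vectors form a basis, and write $\lambda_s=\sum_i\alpha_i(s)\lambda_{s_i}$. For distinct $e,e_1,\dots,e_h\in J$ we obtain $c_{es}=\sum_i\alpha_i(s)c_{e_is_i}$. Taking $s=s_i$ shows that $c_{es_i}$ does not depend on $e$. Hence $c_{es}=\beta_0^\top\lambda_s$ for one real vector $\beta_0$. Then $M(\beta-\beta_0)$ vanishes on $J$, so $\beta=\beta_0$.

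*Step 5: the two models span the same space in each cohort.* Let $\mathcal Y_e$ and $\mathcal Y'_e$ be the real spans of the $y_{es}$ and of the $y'_{et}$. Inside $\mathbb F^E$, put

$$
\mathcal Y=\bigoplus_e\mathcal Y_e,\qquad\mathcal Y'=\bigoplus_e\mathcal Y'_e,\qquad\mathcal V=M\,\mathbb F^h.
$$

Dimensions below are over $\mathbb R$. By (6), $\dim\mathcal Y=EK$. By (8), $\dim(\mathcal Y\cap\mathcal V)\le h$.

For a derivation $\delta$ of the field $\mathbb R$ over $\mathbb Q$ and an additive map $\varphi:\Lambda'\to\mathbb R$, the formula

$$
D_{\delta,\varphi}\big(c\,\zeta'^{\alpha}e^{\gamma'}\big)=\big(\delta c+c\,\varphi(\gamma')\big)\zeta'^{\alpha}e^{\gamma'}
$$

defines a derivation of $\mathcal R$, and hence of $\mathbb F$. Every such derivation $D$ satisfies $DF=DF'\in\mathcal Y'$. Suppose $D$ annihilates $[\gamma]$ for all $\gamma\in\Lambda_1$. Then the additive map $\gamma\mapsto D[\gamma]/[\gamma]$ factors through $\lambda$, and therefore

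$$
DF\in\Big(\sum_s\frac{\delta a_{es}}{a_{es}}\,y_{es}\Big)_e+\mathcal V.\tag{9}
$$

For $\gamma\in\Lambda_1$, write $[\gamma]=c(\gamma)e^{\iota(\gamma)}$. The homomorphism $\iota:\Lambda_1\to\Lambda'$ is injective, since $[\gamma]$ is constant only for $\gamma=0$. Given any $\delta$, we can set $\varphi(\iota(\gamma))=-\delta c(\gamma)/c(\gamma)$ and extend $\varphi$ to $\Lambda'$, because $\mathbb R$ is divisible. Then (9) applies. The entries of $a$ are algebraically independent, so the values $\delta a_{es}$ can be prescribed arbitrarily. Hence

$$
\mathcal Y\subseteq\mathcal Y'+\mathcal V.\tag{10}
$$

Next take $\delta=0$ and let $\varphi$ vanish on $\iota(\Lambda_1)$. These maps $\varphi$ form a space of dimension $h'=\operatorname{rank}\Lambda'/\iota(\Lambda_1)$. The map $\varphi\mapsto D_{0,\varphi}F'$ is injective, because the terms of $F'$ have positive coefficients and their exponents generate $\Lambda'$. By (9), $\dim(\mathcal Y'\cap\mathcal V)\ge h'$.

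We check that $h'\ge h$. Let $\mathbb K_1\subseteq\mathbb K$ be the fields generated over $\mathbb R$ by $[\Lambda_1]$ and $[\Lambda]$. Since the $[\gamma]$ are linearly independent, the rules $[\gamma]\mapsto\lambda(\gamma)_i[\gamma]$ define $h$ derivations of $\mathbb K$ over $\mathbb K_1$. Applied to $F$, they give the columns of $M$, which has rank $h$. So $h$ of the $F_e$ are algebraically independent over $\mathbb K_1$. They also lie in $\mathbb R(e^{\gamma'}:\gamma'\in\Lambda')$, which has transcendence degree at most $h'$ over $\mathbb K_1$. Thus $h'\ge h$.

Combining these bounds with (10),

$$
EK-h\le\dim\frac{\mathcal Y+\mathcal V}{\mathcal V}\le\dim\frac{\mathcal Y'+\mathcal V}{\mathcal V}\le\dim\mathcal Y'-h\le EK'-h.
$$

Since $K'\le K$, equality holds throughout. So $K'=K$, each $\mathcal Y'_e$ has dimension $K$, and $\mathcal Y'\subseteq\mathcal Y+\mathcal V$.

For $w\in\mathcal Y'_e$, write $w\mathbf 1_e=\tilde y-M\beta$ with $\tilde y\in\mathcal Y$. The $E-1$ rows other than $e$ vanish, and $E-1\ge h+1$ by (7). By (8), $\beta$ is real, so $w\in\mathcal Y_e$. Hence $\mathcal Y'_e=\mathcal Y_e$.

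*Step 6: the terms coincide.* Choose an injective additive map $\varphi:\Lambda'\to\mathbb R$ and put $D=D_{0,\varphi}$. It preserves $\mathcal Y_e=\mathcal Y'_e$, and its eigenvectors there are the multiples of the $y'_{et}$. Fix $s$ and $e'\ne e$. The ratio $y_{es}/y_{e's}$ is a monomial by Step 2, so

$$
y_{e's}\,Dy_{es}-y_{es}\,Dy_{e's}\in\mathbb R\,y_{es}y_{e's}.
$$

Expand $Dy_{es}$ in the $y_{et}$ and $Dy_{e's}$ in the $y_{e't}$. By (6), the coefficient of $y_{et}y_{e's}$ vanishes for $t\ne s$. Thus $y_{es}$ is an eigenvector, and so a multiple of some $y'_{et}$. Distinct $s$ give distinct $t$ by independence. Finally, $F_e=F'_e$ forces every multiplier to be $1$. ∎

### A.5 Proof of Theorem 1

We use three facts about sets and maps definable, with parameters, in the real exponential field [12]–[14].

- A definable set is measurable, and it is null exactly when its interior is empty.
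- A definable family of nonempty sets has a definable selection.
- A definable map on a nonempty open set is analytic on some nonempty open subset.

**The exceptional set.** Fix $K'\le K$, $N$ and a degree bound as in A.4. Let $\Omega(a,\kappa,\theta)$ be the set of $\zeta'$ with the following two properties: $\operatorname{rank}\nabla F'(\zeta')\ge n$; and there is a regular $\zeta$ with $F(\zeta)=F'(\zeta')$ such that $y'(\zeta')$ is not a rearrangement of $y(\zeta)$. When $K'<K$, it is never a rearrangement. Let $\mathcal B$ be the set of $(a,\kappa)$ such that $\Omega(a,\kappa,\theta)$ has nonempty interior for some $\theta$. These sets are definable.

Fix $\kappa$ satisfying (G1) and (G2), and suppose the section $\mathcal B_\kappa$ is not null. Select $\theta(a)$ definably on it. By Fubini's theorem, the definable set

$$
\{(a,\zeta'):a\in\mathcal B_\kappa,\ \zeta'\in\Omega(a,\kappa,\theta(a))\}
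$$

is not null, so it has interior. Select the witness $\zeta=\chi(a,\zeta')$ definably, and pass to a box on which $\theta$ and $\chi$ are analytic. Tables $a$ with algebraically independent entries are dense, so Lemma 3 contradicts the definition of $\Omega$.

Hence $\mathcal B$ is null. Remove the countably many sets $\mathcal B$ obtained from all $K'$, $N$ and degree bounds, together with the exceptional sets of Lemma 1 and Proposition 1.

**Matching the components pointwise.** Take a competing model with $K'\le K$. All its laws are equivalent to $P_0$, and hence to $P_{00}$. For $\zeta'=(z',\tau')$, let $Q'_{et}$ be the sum of $\tau'$, $\log\pi'_{et}$ and the polynomial representing $\log dP'_{et}/dP'_{00}$. Put

$$
\zeta(X)=\Big(Z,\,-\log\frac{dP_{00}}{d\nu}\Big),\qquad
\zeta'(X)=\Big(Z',\,\log\frac{dP'_{00}}{dP_{00}}\Big).
$$

Almost surely,

$$
y_{es}(\zeta(X))=\pi_{es}\frac{dP_{es}}{dP_{00}},\qquad
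y'_{et}(\zeta'(X))=\pi'_{et}\frac{dP'_{et}}{dP_{00}},\qquad
F(\zeta(X))=F'(\zeta'(X)).\tag{11}
$$

Adding the same constant to $\tau$ and $\tau'$ multiplies both tables by the same factor. By (B1), $F$ therefore maps a set of positive Lebesgue measure into the image of $F'$.

If $\nabla F'$ had rank below $n$ everywhere, the first $n$ coordinates of $F'$ would have a null image by Sard's theorem. This is impossible, because the first $n$ coordinates of $F$ form a submersion almost everywhere by (G3). By analyticity, $\operatorname{rank}\nabla F'\ge n$ almost everywhere.

The set of nonregular $\zeta$, the set where $\operatorname{rank}\nabla F'<n$, and $\Omega$ are thus all null. Each is invariant under shifts of the scale coordinate. Since $Z$ and $Z'$ have densities, $\zeta(X)$ and $\zeta'(X)$ avoid these sets almost surely. By (11), $y'(\zeta'(X))$ is almost surely a rearrangement of $y(\zeta(X))$. In particular $K'=K$, which proves (i).

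**The rearrangement does not depend on the patient.** The affine hull of the range of $\log y$ is $\mathcal H=\log a+W$. Let $\mathcal H'$ be the affine hull of the range of $\log y'$. Suppose $y'(\zeta'(X))=\Pi y(\zeta(X))$ with positive probability.

If an affine function $\ell$ vanishes on $\Pi\mathcal H$, then, after shifting the scale coordinates, the polynomial $\ell(\log y')$ vanishes on a set of positive measure. So $\ell$ vanishes on $\mathcal H'$. The converse follows in the same way, and thus $\mathcal H'=\Pi\mathcal H$. Two different rearrangements of positive probability would give some $\Pi\ne I$ with $\Pi\mathcal H=\mathcal H$. Then $(\Pi-I)\log a\in W$, contrary to (G4).

One rearrangement $(\sigma_e)_e$ therefore holds almost surely, and (11) gives $\pi'_{es}P'_{es}=\pi_{e,\sigma_e(s)}P_{e,\sigma_e(s)}$. Total masses identify the weights and then the laws. Moreover $\mathcal U'=\mathcal U^\sigma\supseteq\mathcal U$ by Proposition 1. This proves (ii). For the true labeling the reverse inclusion follows from (1), so the true model has selection space exactly $\mathcal U$.

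**The evidence.** If $\dim\mathcal U'\le r$, then $\mathcal U'=\mathcal U$, so the competitor's statistic is an invertible affine function of $U$. Evaluating (3) in cohort $0$ gives the formula for $T'$. The last assertion of (iii) follows from the equality case of Proposition 1.

For (iv), $\log dP'_{es}/dP'_{0s}$ is affine in $Z'$, so its moment-generating function under $P'_{es}$ is finite everywhere. By (ii), it is also a quadratic polynomial in $Z$, with quadratic part

$$
\tfrac12z^\top\big(\Sigma_{\sigma_0(s)}^{-1}-\Sigma_{\sigma_e(s)}^{-1}\big)z,
$$

and $Z$ is a nondegenerate Gaussian vector under the same law. A nonzero quadratic part would make the moment-generating function infinite somewhere. The covariances are distinct, so $\sigma_e=\sigma_0$ and $\mathcal U'=\mathcal U$.

The statement about targets is the cancellation noted after (3). ∎

### A.6 Proof of Theorem 2

In a Gaussian mechanism, $T$ is a polynomial map of $z$. It is nonconstant, because a constant conditional likelihood ratio equals $1$. Let $L=(F_e/F_0)_{e\ge1}$, a function of $z$ alone. For the normalized table $a$, we have $L_e(Z)=dP_e/dP_0$.

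**Part (i).** Choose $s$ and $\zeta^*$ with $\nabla T_s(\zeta^*)\ne0$ and $\operatorname{rank}\nabla G(\zeta^*)=n$. The proof of (G3) supplies $n$ cohorts with independent gradients at $\zeta^*$. The spans of their subsets of size $n-1$ intersect only in zero, so one such span omits $\nabla T_s(\zeta^*)$. For $E\le n-1$, the vectors $\nabla F_0,\dots,\nabla F_{E-1},\nabla T_s$ are therefore independent at $\zeta^*$ for some enrollment. By analyticity, they are independent for almost every enrollment.

For such an enrollment, complete $(L,t,\xi)$, where $t=T_s$, to local coordinates on $\mathbb R^{d+1}$. Let $p$ be the density of $(Z,\xi)$ in cohort $0$ in these coordinates. Take a smooth compactly supported $\psi$ with $\partial_\xi\psi\not\equiv0$, and let $\Psi_\varepsilon$ be the flow of

$$
p^{-1}\big((\partial_\xi\psi)\,\partial_t-(\partial_t\psi)\,\partial_\xi\big).
$$

The flow preserves $L$ and the law of cohort $0$, so it preserves the law of every cohort. Thus $g\circ\Psi_\varepsilon^{-1}$ gives the same source laws as $g$.

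For small $\varepsilon\neq0$, the new evidence differs from $T$ on an open set and agrees with it outside a compact set. A relabeling of $T$ is a polynomial map, so it cannot have both properties.

**Part (ii).** Here $E=n$. We first find an open set of enrollments for which $T(Z)$ is not almost surely a function of $L(Z)$.

Choose $\zeta^1,\zeta^2$ at which $\nabla G$ has rank $n$, such that

$$
T(z^1)\ne T(z^2),\qquad (H_0-H_1)^\top\Gamma^\top(z^2-z^1)\ne0.
$$

A generic pair has these properties. The functions $\Delta_s(\kappa)=Q_s(\zeta^2;\kappa)-Q_s(\zeta^1;\kappa)$ are affine in $\kappa$, and $\Delta_0-\Delta_1$ is nonconstant. Adjust $\tau^2-\tau^1$ so that $\Delta_0\Delta_1<0$ on a ball in $\mathcal K$.

Call a cohort *balanced* if $F_e(\zeta^1)=F_e(\zeta^2)$, that is, if

$$
\sum_sy_{es}(\zeta^1)\big(1-\exp\Delta_s(\kappa_e)\big)=0.\tag{12}
$$

When $\kappa_e$ is in the ball and $a_{e2},\dots,a_{e,K-1}$ are small relative to $a_{e1}$, this equation has a positive solution $a_{e0}$. We obtain an analytic family of balanced cohorts, parameterized by an open box of values of $(\kappa_e,a_{e1},\dots,a_{e,K-1})$.

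The gradients $\nabla F_e(\zeta^1)$ of this family span the row space of $\nabla G(\zeta^1)$. To see this, suppose a vector $w$ is orthogonal to all of them, and put $B_s(\kappa)=w^\top\nabla Q_s(\zeta^1;\kappa)$, an affine function of $\kappa$. For fixed $\kappa$, the vectors $(y_{es}(\zeta^1))_s$ fill an open part of the hyperplane (12). Hence $B_s(\kappa)=\mu(\kappa)(1-e^{\Delta_s(\kappa)})$ for some scalar $\mu(\kappa)$, and

$$
B_0\,(1-e^{\Delta_1})=B_1\,(1-e^{\Delta_0}).
$$

One of $\Delta_0,\Delta_1$ is nonconstant, say $\Delta_0$. Its linear part differs from zero and from that of $\Delta_1$, so independence of exponentials gives $B_1=0$. Then $\mu=0$ and all $B_s$ vanish. By (B2), $\nabla G(\zeta^1)w=0$. The same argument applies at $\zeta^2$, with $-\Delta_s$ in place of $\Delta_s$.

By analyticity, some $n$ balanced cohorts have independent gradients at both points. Then $L(z^1)=L(z^2)$, and $L$ is a submersion to $\mathbb R^m$ at both points. Choose small neighborhoods $O_1,O_2$ of $z^1,z^2$ such that $L$ is a submersion on their closures and $T(O_1)\cap T(O_2)=\varnothing$. The open set $L(O_1)\cap L(O_2)$ is nonempty. By the implicit function theorem, these properties persist for all nearby enrollments.

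Each $O_i$ gives positive probability to the preimage of every subset of this intersection of positive Lebesgue measure. So, with positive probability, the conditional law of $Z$ given $L(Z)$ charges both $O_1$ and $O_2$. Hence $T(Z)$ is not almost surely a function of $L(Z)$.

Finally, use the noise $\xi$ to draw $Z'=\Phi'(X)$ from the cohort-$0$ conditional law of $Z$ given $L(Z)$. Then $Z$ and $Z'$ are conditionally independent and identically distributed given $L(Z)$, and $L(Z')=L(Z)$ almost surely. Since $dP_e/dP_0=L_e(Z')$, the vector $Z'$ has the same law as $Z$ in every cohort. For the same reason, the conditional law of $X$ given $Z'$ does not depend on the cohort.

This conditional law is a second channel with recovery map $\Phi'$, and its evidence is $T(Z')$. If $T(Z')$ were a fixed relabeling of $T(Z)$, conditional independence would make both of them functions of $L(Z)$. This contradicts the choice of enrollment. ∎
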